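# Bernoulli and Gauss Pay for Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

The marginal-MAP support of a Bernoulli-Gaussian signal can be approached by relaxing the support to $[0,1]^N$ and rounding a minimizer. This article determines the worst-case loss in log-posterior of that strategy. We consider the relaxations with exponent $0<\alpha\le2$ of Barbault, Kowalski and Soussen, operators with unit-norm columns, and an activation probability below $1/2$. With $M$ measurements and $r$ fractional coordinates, a deterministic rounding loses at most $\min(r,M)\Delta$. The constant $\Delta$ is explicit and is equivalent to $\frac12\log s$ at high signal-to-noise ratio $s$. Whenever $\Delta>0$, which always holds for $\alpha=2$, this constant is optimal: on some instances every rounding loses at least $(\Delta-\varepsilon)M$. Unless P = NP, no polynomial-time algorithm can guarantee a loss of at most $(\Delta-\varepsilon)M$, even if it is given the minimizer of the relaxation. For large $s$ and a suitable operator, a loss of order $M\log s$ persists for data drawn from the model. The previously proposed randomized rule has a worst-case expected loss of order $sr$ for large $s$.

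*Keywords:* Bernoulli-Gaussian prior, marginal maximum *a posteriori*, randomized rounding, integrality gap, hardness of approximation

*2020 MSC:* 62F15, 62J07, 68Q17

## 1. Introduction

Consider the linear inverse problem

$$\mathbf y=\mathbf H\mathbf x+\mathbf e,\tag{1}$$

where the operator $\mathbf H\in\mathbb R^{M\times N}$ is known, $\mathbf e\sim\mathcal N(0,\sigma_e^2\mathbf I_M)$, and $\mathbf x$ is sparse. In the Bernoulli-Gaussian (BG) model, each entry of $\mathbf x$ is independently active with probability $p$, and active entries follow $\mathcal N(0,\sigma_r^2)$. The most probable support given $\mathbf y$ is the marginal-MAP (Champagnat et al., 1996). Its criterion differs from that of the joint-MAP by a log-determinant.

Barbault, Kowalski and Soussen, hereafter BKS, relax this combinatorial problem by letting the support $\mathbf q$ range over $[0,1]^N$, with a penalty proportional to $\|\mathbf q\|_\alpha^\alpha$. The result is a box-constrained form of Sparse Bayesian Learning (Tipping, 2001; Wipf and Rao, 2004). They return to a binary support by randomized rounding (Raghavan and Thompson, 1987), keeping coordinate $n$ with probability $\hat q_n^2$. For $\alpha\le2$ and $r$ fractional coordinates, their Theorem 4.3 bounds the loss by a multiple of $\sqrt{r\log r}$ plus a term coming from Chebyshev's inequality. They leave the refinement of this bound to future work.

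The other closely related results concern the joint-MAP, that is, sparse ridge regression. Pilanci et al. (2015) and Xie and Deng (2020) analyze randomized rounding of its convex relaxation. Askari et al. (2022) bound the duality gap in terms of the rank of the operator, and Yi and Li (2026) derive further approximation algorithms from convex relaxations. None of these criteria contains the log-determinant. To our knowledge, neither the integrality gap of the marginal relaxations nor a lower bound on their rounding loss was known.

*Contributions.* We determine how far the rounding guarantee for the marginal-MAP can be improved. Throughout, the columns of $\mathbf H$ have unit norm, $0<p<1/2$ and $0<\alpha\le2$.

Section 2 introduces a constant $\Delta$ that depends only on $p$, $\alpha$ and $s=\sigma_r^2/\sigma_e^2$. In Section 3, we give a rounding that loses at most $\min(r,M)\Delta$ for all operators and data, and we show that the largest integrality gap is exactly $\min(M,N)\Delta$. For large $s$, the rule of BKS can lose order $s$ per fractional coordinate, whereas $\Delta\sim\frac12\log s$.

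The main result is Theorem 4.1 in Section 4. When $\Delta>0$, no rounding improves on the constant $\Delta$. Unless P = NP, no other polynomial-time use of the relaxed minimizer does either. Theorem 4.2 shows that, for large $s$ and a suitable operator, the order $M\log s$ is also attained by data drawn from the BG model.

## 2. The marginal-MAP and its continuous relaxations

### 2.1. Criteria, roundings and loss

Dividing $\mathbf y$ by $\sigma_e$ shifts all criteria by the same constant, so we take $\sigma_e=1$ and $\sigma_r^2=s$. Let $\lambda=\log\frac{1-p}{p}>0$, and let $\mathbf h_n$ denote the columns of $\mathbf H$. In the variables $t_n=q_n^2$, the continuous marginal-MAP criterion of BKS is

$$\mathcal M_\alpha(\mathbf t)=\frac12\mathbf y^T\Gamma(\mathbf t)^{-1}\mathbf y+\frac12\log|\Gamma(\mathbf t)|+\lambda\sum_{n=1}^N t_n^{\alpha/2},\qquad \mathbf t\in[0,1]^N,\tag{2}$$

with $\Gamma(\mathbf t)=\mathbf I_M+s\sum_n t_n\mathbf h_n\mathbf h_n^T$. Its restriction $\mathcal M_0$ to $\{0,1\}^N$ is the negative log-posterior of the support, up to a constant.

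A coordinate of $\mathbf t$ is *fractional* if it lies in $(0,1)$. A *rounding* of $\mathbf t$ is any binary vector that agrees with $\mathbf t$ on its other coordinates. The *loss* of a support $\mathbf q\in\{0,1\}^N$ is

$$\mathcal L(\mathbf q)=\mathcal M_0(\mathbf q)-\min\mathcal M_0 .\tag{3}$$

This is the quantity bounded by BKS. The *integrality gap* is $\min\mathcal M_0-\min\mathcal M_\alpha\ge0$.

### 2.2. The constant $\Delta$

Define

$$\kappa=\lambda+\frac12\log(1+s),\qquad \pi(t)=\frac{(1+s)t}{1+st},\tag{4}$$

and

$$\psi(t)=\kappa\,\pi(t)-\frac12\log(1+st)-\lambda t^{\alpha/2},\qquad \Delta=\max_{0\le t\le1}\psi(t).\tag{5}$$

Here $\kappa$ is the re-parametrized weight $\kappa(\lambda)$ of BKS for an orthogonal operator. Note that $\psi(0)=\psi(1)=0$.

When $\mathbf H=\mathbf I$, criterion (2) is a sum of the scalar criteria

$$f_y(t)=\frac{y^2}{2(1+st)}+\frac12\log(1+st)+\lambda t^{\alpha/2}.\tag{6}$$

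At the detection threshold $y_*=\sqrt{2\kappa(1+s)/s}$, we have $f_{y_*}(0)-f_{y_*}(t)=\psi(t)$. Hence $\Delta$ is the integrality gap of the scalar problem with datum $y_*$.

**Lemma 2.1.**

1. *For every $y$, the function $f_y$ has at most one local minimizer in $(0,1)$.*
2. *We have $\Delta>0$ if and only if $s+\alpha\lambda(1+s)>2\kappa$. This always holds for $\alpha=2$, and it holds for all $\alpha\in(0,2]$ when $s-\log(1+s)\ge2\lambda$.*
3. *For fixed $\alpha$ and $\lambda$, as $s\to\infty$,*
$$\Delta=\tfrac12\log s-\tfrac12\log\log s+\lambda-\tfrac12+o(1).$$

This lemma is proved in Appendix B. The other proofs are in Appendix A.

## 3. Upper bounds on the rounding loss

### 3.1. An optimal rounding

The next theorem applies to any point of the cube, and its error term depends on neither $\mathbf H$ nor $\mathbf y$.

**Theorem 3.1.** *Let $\mathbf t\in[0,1]^N$, and let the $\tilde q_n$ be independent Bernoulli variables with $\mathbb P(\tilde q_n=1)=\pi(t_n)$. Then*

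$$\mathbb E\,\mathcal M_0(\tilde{\mathbf q})\le\mathcal M_\alpha(\mathbf t)+\sum_{n=1}^N\psi(t_n).\tag{7}$$

*The same bound holds without expectation for sequential rounding, which visits each fractional coordinate once and sets it to the value in $\{0,1\}$ giving the smaller $\mathcal M_\alpha$.*

The proof uses the one-coordinate formula of Faul and Tipping (2001), and the sequential version is the usual derandomization by conditional expectations. For a single column, $\pi(t)$ is the probability obtained by weighting a Bernoulli draw by the determinant, as in proportional volume sampling (Nikolov et al., 2019). The point of (7) is that this same probability works for every operator, with independent draws.

The number of fractional coordinates can be reduced beforehand. The following lemma adapts the concavity argument of Wipf and Rao (2004) to the cube.

**Lemma 3.2.** *Suppose that the columns indexed by the fractional coordinates of $\mathbf t$ are linearly dependent. Then these coordinates can be moved, without increasing $\mathcal M_\alpha$, until one of them becomes binary. If moreover the corresponding matrices $\mathbf h_n\mathbf h_n^T$ are linearly independent, then $\mathbf t$ is not a minimizer.*

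Combining the two results gives the guarantee.

**Theorem 3.3.** *Let $\hat{\mathbf t}$ be a minimizer of $\mathcal M_\alpha$ with $r$ fractional coordinates. At most $r$ applications of Lemma 3.2, followed by sequential rounding, yield a rounding $\mathbf q$ of $\hat{\mathbf t}$ such that*

$$\mathcal L(\mathbf q)\le\mathcal M_0(\mathbf q)-\min\mathcal M_\alpha\le\min(r,\operatorname{rank}\mathbf H)\,\Delta.\tag{8}$$

*For all $M$ and $N$, the largest integrality gap over $M\times N$ operators with unit-norm columns and over all data is exactly $\min(M,N)\Delta$.*

Correlated columns thus never produce a gap larger than the worst orthogonal one. The same argument identifies the priors for which the gap vanishes.

**Corollary 3.4.** *Replace $\lambda t^{\alpha/2}$ in (2) by a continuous function $R(t)$ with $R(0)=0$ and $R(1)=\lambda$. The integrality gap is zero for all operators with unit-norm columns and all data if and only if*
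$$R(t)\ge\kappa\,\pi(t)-\tfrac12\log(1+st)\quad\text{on }[0,1].$$

This smallest exact penalty is a marginal-MAP counterpart of the CEL0 penalty of Soubies et al. (2015).

### 3.2. Rounding with probability $\hat q_n^2$

The rule of BKS keeps coordinate $n$ with probability $\hat t_n\le\pi(\hat t_n)$. It discards strong components too often.

**Proposition 3.5.** *Let $\hat{\mathbf t}$ be a minimizer of $\mathcal M_\alpha$ with $r$ fractional coordinates, and let the $\tilde q_n$ be independent with $\mathbb P(\tilde q_n=1)=\hat t_n$. Then*

$$\mathbb E\,\mathcal L(\tilde{\mathbf q})\le\tfrac12(1+\alpha\lambda)\,s\,r.\tag{9}$$

*Conversely, there are $c,s_0>0$, depending only on $p$, such that the following holds for $s\ge s_0$ and $\mathbf H=\mathbf I_N$.*

1. *If $s/4\le y_n^2\le s/2$ for all $n$, then $r=N$ and $\mathbb E\,\mathcal L(\tilde{\mathbf q})\ge sr/18$.*
2. *If $\mathbf y$ is drawn from the BG model, then $\mathcal L(\tilde{\mathbf q})\ge csN$ with probability at least $1-e^{-cN}$.*

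In particular, Theorem 4.3 of BKS cannot give a loss $o(r)$ with constants independent of the data. Its term in $\sqrt{r\log r}$ bounds a quadratic form in $\mathbf y$, and therefore requires a normalization of $\|\mathbf y\|$.

## 4. Lower bounds for all roundings

### 4.1. Optimality of the constant

A large integrality gap does not imply a large loss. For an orthogonal operator, the gap can be maximal, yet sequential rounding of a minimizer returns a marginal-MAP. To match (8), we need a binary support that is almost as good as the relaxed minimizer but cannot be reached from it.

**Theorem 4.1.** *Fix $\alpha\in(0,2]$, $\lambda>0$ and $s>0$ such that $\Delta>0$, and let $0<\varepsilon<\Delta$.*

1. *There are instances with unit-norm columns and arbitrarily large $M$ in which $\mathcal M_\alpha$ has a unique minimizer $\hat{\mathbf t}$, with $r$ fractional coordinates, $(1-\varepsilon)M\le r\le M$, and every rounding $\mathbf q$ of $\hat{\mathbf t}$ satisfies*
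$$\mathcal L(\mathbf q)\ge(\Delta-\varepsilon)M.$$
2. *Suppose that $\alpha,\lambda,s$ are rational. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns a support with $\mathcal L(\mathbf q)\le(\Delta-\varepsilon)M$ on all rational instances with unit-norm columns. This remains true when $\mathcal M_\alpha$ has a unique minimizer and the algorithm can read as many of its digits as it wishes.*

In the second statement, the output need not be a rounding. The bound therefore also covers any polynomial-time local search started from a rounded solution.

The construction adds to $r$ orthogonal columns a family of columns of rank $o(r)$ that can explain the same data. Each added column has a tiny component along one very large measurement, which offsets its price $\lambda$. The main remaining cost of using the family is its log-determinant, which we tie to the size of a smallest cover by triples. If an exact cover exists, the family gives a binary support slightly worse than the relaxed minimizer. The relaxed minimizer itself is the same whether or not an exact cover exists.

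Reductions from exact cover to sparse approximation go back to Natarajan (1995). We use the gap version due to Petrank (1994).

### 4.2. Data drawn from the model

The data in Theorem 4.1 are adversarial. The next result shows that the order of magnitude of (8) does not depend on this.

**Theorem 4.2.** *Fix $p\in(0,1/2)$ and $\alpha\in(0,2]$. There are $c,s_0>0$ such that, for all $s\ge s_0$ and all even $M$, some $M\times\frac32M$ operator with unit-norm columns has the following property. If $\mathbf y$ is drawn from the BG model, then with probability at least $1-e^{-cM}$, every rounding $\mathbf q$ of every minimizer of $\mathcal M_\alpha$ satisfies*

$$\mathcal L(\mathbf q)\ge cM\log s .$$

In this example, two nearly parallel active columns create a weak component in a transverse direction. The relaxation explains it with a small weight on a third column, whose rounding costs about $\frac12\log s$.

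## 5. Conclusion

For unit-norm columns, $p<1/2$ and $0<\alpha\le2$, the worst-case price of rounding the continuous marginal-MAP is $\Delta$ per fractional coordinate. A deterministic procedure achieves it, so no Chebyshev term is needed. When $\Delta>0$, the constant cannot be lowered by another rounding or, unless P = NP, by any polynomial-time post-processing.

We have not addressed the minimization of $\mathcal M_\alpha$ itself, although Theorem 3.1 applies to the output of any solver. The instances of Theorem 4.1 have many repeated columns and one very large measurement. For data drawn from the model, we obtain the right order of the loss for large $s$, and the exact constant remains open.

## Appendix A. Proofs

### Appendix A.1. Proof of Theorem 3.1

Fix all coordinates except the $n$th at arbitrary values in $[0,1]$. Let $\Gamma_-\succeq\mathbf I$ be the matrix $\Gamma$ with $t_n=0$, and put

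$$\sigma=s\,\mathbf h_n^T\Gamma_-^{-1}\mathbf h_n\in[0,s],\qquad b=\tfrac s2\left(\mathbf h_n^T\Gamma_-^{-1}\mathbf y\right)^2\ge0 .$$

By the Sherman-Morrison formula and the matrix determinant lemma, the criterion as a function of $t_n=\tau$ is

$$\text{const}-\frac{b\tau}{1+\sigma\tau}+\frac12\log(1+\sigma\tau)+\lambda\tau^{\alpha/2}.$$

Define

$$D(v)=\frac{\pi(\tau)}{1+v}-\frac{\tau}{1+v\tau}.$$

The function $v\mapsto(1+v)\tau/(1+v\tau)$ is nondecreasing and equals $\pi(\tau)$ at $v=s$. Hence $D\ge0$ on $[0,s]$. Replacing $\tau$ by a Bernoulli variable of mean $\pi(\tau)$ changes the criterion, in expectation, by

$$-bD(\sigma)+\frac12\int_0^\sigma D(v)\,\mathrm dv+\lambda\big(\pi(\tau)-\tau^{\alpha/2}\big)\le\frac12\int_0^sD(v)\,\mathrm dv+\lambda\big(\pi(\tau)-\tau^{\alpha/2}\big)=\psi(\tau).$$

Applying this to each coordinate in turn, conditionally on the earlier draws, gives (7). The better of the two binary values is at least as good as their average, which proves the sequential version. ∎

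### Appendix A.2. Proof of Lemma 3.2

Let $\boldsymbol\nu=\Gamma(\mathbf t)^{-1}\mathbf y$ and $z_n=\mathbf h_n^T\boldsymbol\nu$. The vectors $z_n\mathbf h_n$ with $t_n$ fractional are linearly dependent. So there is $\mathbf d\neq0$, supported on the fractional coordinates, with $\sum_nd_nz_n\mathbf h_n=0$.

On the segment of points $\mathbf t+\theta\mathbf d$ that lie in the cube, we have $\Gamma(\mathbf t+\theta\mathbf d)\boldsymbol\nu=\mathbf y$. The first term of (2) is therefore constant there, equal to $\frac12\mathbf y^T\boldsymbol\nu$. The other two terms are concave in $\theta$ because $\alpha\le2$. Thus one endpoint of the segment is at least as good as $\mathbf t$, and it has fewer fractional coordinates.

Under the additional assumption, $\sum_nd_n\mathbf h_n\mathbf h_n^T\ne0$. The log-determinant is then strictly concave in $\theta$, so one endpoint is strictly better. ∎

### Appendix A.3. Proofs of Theorem 3.3 and Corollary 3.4

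Repeated use of Lemma 3.2 gives a minimizer with at most $\min(r,\operatorname{rank}\mathbf H)$ fractional coordinates, without moving any binary coordinate. Theorem 3.1 then gives (8). In particular, the gap is at most $\min(M,N)\Delta$.

To show that this value is attained, we may assume $\Delta>0$. If $N\le M$, take orthonormal columns and $\mathbf y=y_*\sum_n\mathbf h_n$. The problem splits into $N$ scalar problems, each with gap $\Delta$.

If $N>M$, take the columns of $\mathbf I_M$, add $N-M$ copies of the first one, and let $\mathbf y=y_*\mathbf 1$. The copies cannot increase the relaxed minimum. Selecting the first column $j\ge1$ times costs

$$\frac{y_*^2}{2(1+sj)}+\frac12\log(1+sj)+\lambda j .$$

The derivative in $j$ has the sign of $1+sj+\frac{2\lambda}s(1+sj)^2-y_*^2$. This expression increases with $j$, and it is positive at $j=1$ because $s+2\lambda(1+s)>2\kappa$. So the copies do not lower the binary minimum, and the gap is at least $M\Delta$.

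For the corollary, note that Appendix A.1 does not use the form of the penalty. Thus (7) holds with $\psi(t)=\kappa\pi(t)-\frac12\log(1+st)-R(t)$. If $\psi\le0$, the gap is always zero. Otherwise, the scalar instance with datum $y_*$ has gap $\max\psi>0$. ∎

### Appendix A.4. Proof of Proposition 3.5

Let $\Gamma=\Gamma(\hat{\mathbf t})$, $\boldsymbol\nu=\Gamma^{-1}\mathbf y$, $z_n=\mathbf h_n^T\boldsymbol\nu$ and $\mathbf D=\Gamma(\tilde{\mathbf q})-\Gamma$. Since $\mathbf y=(\Gamma(\tilde{\mathbf q})-\mathbf D)\boldsymbol\nu$ and $\Gamma(\tilde{\mathbf q})\succeq\mathbf I$,

$$\mathbf y^T\Gamma(\tilde{\mathbf q})^{-1}\mathbf y\le\mathbf y^T\Gamma^{-1}\mathbf y-\boldsymbol\nu^T\mathbf D\boldsymbol\nu+\|\mathbf D\boldsymbol\nu\|^2 .$$

We have $\mathbb E\mathbf D=0$ and $\mathbb E\|\mathbf D\boldsymbol\nu\|^2=s^2\sum_n\hat t_n(1-\hat t_n)z_n^2$. At a fractional coordinate, the partial derivative of $\mathcal M_\alpha$ vanishes, so

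$$s\hat t_nz_n^2=s\hat t_n\,\mathbf h_n^T\Gamma^{-1}\mathbf h_n+\alpha\lambda\hat t_n^{\alpha/2}\le1+\alpha\lambda .$$

The first term of (2) therefore increases by at most $\frac12(1+\alpha\lambda)sr$ in expectation. The second does not increase, by Jensen's inequality. Neither does the third, since $\hat t_n\le\hat t_n^{\alpha/2}$. This proves (9).

Now let $\mathbf H=\mathbf I$, so that the loss is a sum of nonnegative scalar losses. Suppose $s/4\le y_n^2\le s/2$. For large $s$,

$$f_{y_n}(0)-f_{y_n}(1)\ge\frac s8-\frac14-\kappa\ge\frac s9 .$$

By (B.1), $f_{y_n}'(1)>0$. Thus $\hat t_n$ is fractional, and (B.1) gives $1+s\hat t_n\le y_n^2$, whence $\hat t_n\le1/2$. This coordinate loses at least $s/9$ with probability at least $1/2$, which proves the first claim.

Under the BG model, the events $\{s/4\le y_n^2\le s/2\}$ are independent. For $s\ge1$, their probability is bounded below by a positive constant depending only on $p$. Chernoff's bound gives the second claim. ∎

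### Appendix A.5. Proof of Theorem 4.1

*Step 1: the covering problem.* An instance of three-dimensional matching consists of three disjoint sets of size $n$ and of distinct triples $S_1,\dots,S_J$, each with one element in each set. Petrank (1994) proved that, for some constant $\gamma\in(0,1/2)$, it is NP-hard to distinguish between the following cases:

- YES: there are $n$ disjoint triples.
- NO: every family of disjoint triples has at most $(1-2\gamma)n$ members.

We may assume that every element lies in some triple. Let $k^*\ge n$ be the smallest number of triples covering all $3n$ elements. In the YES case, $k^*=n$.

In the NO case, list the triples of a smallest cover. Those disjoint from all their predecessors are pairwise disjoint, and each of the others adds at most two new elements. So $3n\le2k^*+(1-2\gamma)n$, that is, $k^*\ge(1+\gamma)n$.

By taking disjoint copies of the instance, we may assume that $n$ is a large perfect square. Below, $c>0$ and the constants in $O(\cdot)$ depend only on $\alpha,\lambda,s,\varepsilon$.

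*Step 2: parameters.* By continuity, there is a rational $\bar y>0$ near $y_*$ such that

$$\varphi=\min_{[0,1]}f_{\bar y}\qquad\text{and}\qquad\varphi_0=\min_{\{0,1\}}f_{\bar y}$$

satisfy $\varphi_0-\varphi\ge\Delta-\varepsilon/4>0$. By Lemma 2.1, $f_{\bar y}$ has a unique minimizer $t^*\in(0,1)$. Choose an integer $K\ge10$ with $6\varphi_0/(\gamma(K-6))\le\varepsilon/8$, and set

$$A=\tfrac12(K-6)\,n\log n,\qquad r=\lfloor\gamma A/\varphi_0\rfloor,\qquad B=A-r\varphi-1>0,$$

$$m=n^K,\qquad m_0=m\sqrt n,\qquad\theta=m^{-2},\qquad V=\frac1{2\theta^2},\qquad\zeta=\sqrt{2\lambda/s}.$$

Computing $r$ with an error of one unit downward changes nothing in what follows.

*Step 3: the instance.* Let $M=r+3n+1$, and split $\mathbb R^M=\mathbb R^r\times\mathbb R^{3n}\times\mathbb R$. Note that $r/M\to1$. The data are

$$\mathbf y=(\bar y\,\mathbf 1_r,\ \mathbf 0,\ 1/\theta).$$

The first $r$ columns of $\mathbf H$ are the first $r$ canonical basis vectors. The *auxiliary* columns consist of $m_0$ copies of $\mathbf u_0$ and $m$ copies of each $\mathbf u_j$, $1\le j\le J$, where

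$$\mathbf u_0=\Big(\frac{\bar y}{s\zeta m_0}\mathbf 1_r,\ -\beta_0\mathbf 1_{3n},\ \theta\sqrt{2(\lambda+B/m_0)/s}\Big),\qquad\mathbf u_j=\big(\mathbf 0,\ \beta\,\mathbf 1_{S_j},\ \theta\zeta\big).$$

The positive numbers $\beta_0$ and $\beta$ make these vectors of unit norm. Thus

$$\sqrt{3n}\,\beta_0=1+O(m^{-2}\log n),\qquad\sqrt3\,\beta=1+O(m^{-4}).\tag{A.1}$$

To obtain a rational instance, replace each $\mathbf u_j$, $j\ge0$, by a rational unit vector at distance at most $2^{-n}$, with the same zero pattern and a last entry that is not larger. For rational parameters, stereographic projection produces such vectors in polynomial time. The instance has polynomial size.

Write the resulting vectors as $\mathbf u_j=(\mathbf b_j,\mathbf a_j,\theta\zeta_j)$. They have the following properties.

- For $j\ge1$: $\mathbf b_j=0$, the vector $\mathbf a_j$ is supported on $S_j$ with entries in $[\frac12,1]$ there, and $s\zeta_j^2/2\le\lambda$.
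- For $j=0$: $\|\mathbf b_0\|_1=O(r/m_0)$, the entries of $\mathbf a_0$ lie in $[-1,-\frac1{2\sqrt n}]$, and $s\zeta_0^2/2\le\lambda+B/m_0$.
- For all $j$: $\zeta_j=\zeta+O(B/m_0)$ and $\|\mathbf a_j\|^2\ge\frac12$.

*Step 4: a lower bound on the criterion.* Let $\mathbf t\in[0,1]^N$. Let $T_j$ be the sum of its coordinates over the copies of $\mathbf u_j$, and put

$$T=\sum_{j\ge0}T_j,\qquad\xi=\frac{T_0}{m_0}\in[0,1],\qquad\Sigma=\sum_{i\le r}f_{\bar y}(t_i).$$

If $T=0$, then $\mathcal M_\alpha(\mathbf t)=V+\Sigma$. In general, we use the identity

$$\frac12\mathbf y^T\Gamma(\mathbf t)^{-1}\mathbf y=\min_{\mathbf x}\ \frac12\|\mathbf y-\mathbf H\mathbf x\|^2+\sum_k\frac{x_k^2}{2st_k},\tag{A.2}$$

where $x_k=0$ if $t_k=0$, and terms with a zero denominator are omitted. Let $\mathbf x$ attain this minimum, and let $X_j$ be the sum of its coordinates over the copies of $\mathbf u_j$.

The last row contributes

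$$\frac12\Big(\frac1\theta-\theta\sum_j\zeta_jX_j\Big)^2=V-\sum_j\zeta_jX_j+\frac{\theta^2}2\Big(\sum_j\zeta_jX_j\Big)^2.\tag{A.3}$$

For a copy $k$ of $\mathbf u_j$, the inequality $t_k^{\alpha/2}\ge t_k$ gives

$$\frac{x_k^2}{2st_k}-\zeta_jx_k+\lambda t_k^{\alpha/2}\ge\frac{(x_k-s\zeta_jt_k)^2}{2st_k}+\Big(\lambda-\frac{s\zeta_j^2}2\Big)t_k,\tag{A.4}$$

with equality if $t_k=1$. Over all auxiliary columns, the last terms of (A.4) sum to at least $-B\xi$. By the Cauchy-Schwarz inequality, the squares in (A.4) and the residual in the middle block together contribute at least

$$E=\sum_{j\ge0}\frac{(X_j-s\zeta_jT_j)^2}{2sT_j}+\frac12\Big\|\sum_{j\ge0}X_j\mathbf a_j\Big\|^2 .$$

For the determinant, let $\Gamma_1=\operatorname{Diag}[1+st_i]_{i\le r}\oplus\mathbf I_{3n+1}$. The matrix $(\mathbf u_j^T\Gamma_1^{-1}\mathbf u_l)_{j,l}$ dominates $(\mathbf a_j^T\mathbf a_l)_{j,l}$ in the positive semidefinite order. Sylvester's determinant identity then yields

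$$\log|\Gamma(\mathbf t)|\ge\sum_{i\le r}\log(1+st_i)+\Lambda,\qquad\Lambda=\log\Big|\mathbf I_{3n}+s\sum_{j\ge0}T_j\mathbf a_j\mathbf a_j^T\Big| .$$

Finally, minimizing over $x_1,\dots,x_r$ in the first block gives

$$\mathcal M_\alpha(\mathbf t)\ge V-B\xi+E+\frac\Lambda2+\sum_{i\le r}f_{\bar y-b_0[i]X_0}(t_i).\tag{A.5}$$

*Step 5: the case $\xi\le n^{-2}$.* Put $w=\bar y\|\mathbf b_0\|_1=O(r/m_0)$. Since $f_{\bar y-v}\ge f_{\bar y}-\bar y|v|$, the last sum in (A.5) is at least $\Sigma-w|X_0|$. Moreover,

$$w|X_0|\le ws\zeta_0T_0+w|X_0-s\zeta_0T_0|\le ws\zeta_0T_0+\frac{sw^2T_0}2+E=O(r)\,\xi+E .$$

Hence $\mathcal M_\alpha(\mathbf t)\ge V+\Sigma+\Lambda/2-O(n\log n)\,\xi$.

Since $m_0\ge n^2$, we have $\xi\le n^{-2}\min(1,T)$. Also, $|\mathbf I+\mathbf P|\ge1+\operatorname{tr}\mathbf P$ for $\mathbf P\succeq0$, so

$$\Lambda\ge\log(1+sT/2)\ge\log(1+s/2)\min(1,T).$$

For large $n$, it follows that

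$$\mathcal M_\alpha(\mathbf t)\ge V+\Sigma,\quad\text{with strict inequality if }T>0.\tag{A.6}$$

*Step 6: the case $\xi>n^{-2}$.* We show that

$$\mathcal M_\alpha(\mathbf t)\ge V+r\varphi+1\ \text{ always},\qquad\mathcal M_\alpha(\mathbf t)\ge V+r\varphi_0\ \text{ in the NO case}.\tag{A.7}$$

The functions $f_y$ are nonnegative, so (A.5) gives $\mathcal M_\alpha(\mathbf t)\ge V-B+E+\Lambda/2$. If $E\ge n^2$, then (A.7) holds because $B$ and $r$ are $O(n\log n)$.

Suppose $E<n^2$. Then

$$|X_j-s\zeta_jT_j|\le n\sqrt{2sT_j}\quad\text{for all }j,\qquad\Big\|\sum_jX_j\mathbf a_j\Big\|_\infty\le2n.\tag{A.8}$$

As $T_0\ge mn^{-3/2}$, the first inequality gives $X_0\ge c\,mn^{-3/2}$. By the second, every element $e$ of the ground set satisfies

$$\sum_{j\ge1:\ e\in S_j}|X_j|\ge\frac{X_0}{2\sqrt n}-2n\ge c\,mn^{-2}.$$

At most $n^2$ triples contain $e$, so one of them has $|X_j|\ge c\,mn^{-4}$. By (A.8), this forces $T_j\ge mn^{-5}$ for large $n$. The triples with $T_j\ge mn^{-5}$ therefore form a cover.

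Extract an inclusion-minimal subcover $\mathcal C$. It has at least $k^*$ triples, and each contains an element that belongs to no other triple of $\mathcal C$. Choose one such element per triple. On these elements, the principal submatrix of $\mathbf I+s\sum_{j\in\mathcal C}T_j\mathbf a_j\mathbf a_j^T$ is diagonal, with entries at least $smn^{-5}/4\ge n^{K-6}$.

The determinant of a matrix $\succeq\mathbf I$ is at least each of its principal minors. Hence $\Lambda\ge k^*(K-6)\log n$, and

$$\mathcal M_\alpha(\mathbf t)-V\ge\frac{k^*}nA-B=r\varphi+1+\Big(\frac{k^*}n-1\Big)A .$$

The last term is nonnegative, and in the NO case it is at least $\gamma A\ge r\varphi_0$. This proves (A.7).

*Step 7: a good support in the YES case.* Select all copies of $\mathbf u_0$ and of the $n$ vectors $\mathbf u_j$ of an exact cover, and no other column. In (A.2), give each selected column the amplitude $s\zeta$.

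Before the rational approximation, the residual in the first block is zero. Each residual in the middle block has modulus $s\zeta|m\beta-m_0\beta_0|=O(m^{-1}\log n)$, by (A.1). The rational approximation changes these residuals by exponentially small amounts. The two blocks thus contribute $o(1)$.

The last term of (A.3) is $O(\theta^2m^2n^2)=o(1)$. Inequality (A.4) is an equality, and its right-hand sides sum to $-B+O(B^2/m)+o(1)=-B+o(1)$.

Only $n+1$ distinct columns are selected. Sylvester's identity and Hadamard's inequality give

$$\log|\Gamma|\le n\log(1+sm)+\log(1+sm_0)=Kn\log n+O(n).$$

By the choice of $K$, for large $n$,

$$\min\mathcal M_0\le V+\frac K2n\log n-B+O(n)=V+r\varphi+3n\log n+O(n)\le V+r\Big(\varphi+\frac\varepsilon4\Big).\tag{A.9}$$

*Step 8: conclusion.* By (A.6) and (A.7), in both the YES and NO cases, the unique minimizer of $\mathcal M_\alpha$ is

$$\hat{\mathbf t}=(t^*\mathbf 1_r,\ \mathbf 0).$$

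Each of its roundings has value at least $V+r\varphi_0$. In the YES case, (A.9) gives, for large $n$,

$$V+r\varphi_0-\min\mathcal M_0\ge r\Big(\Delta-\frac\varepsilon2\Big)\ge(\Delta-\varepsilon)M+1.\tag{A.10}$$

Any sequence of YES instances of growing size proves the first statement.

In the NO case, (A.6) and (A.7) show that *every* binary vector has value at least $V+r\varphi_0$. In the YES case, (A.10) shows that a support with loss at most $(\Delta-\varepsilon)M$ has value at most $V+r\varphi_0-1$. Evaluating the output of an algorithm with this guarantee therefore decides the gap problem.

Finally, for rational parameters, $t^*$ is a fixed algebraic number by (B.1). The reduction can thus supply the requested digits of $\hat{\mathbf t}$ in polynomial time. This proves the second statement. ∎

### Appendix A.6. Proof of Theorem 4.2

Put $\ell=\log s$ and $g=\sqrt{1-\ell^2/s}$. The operator is block diagonal, with $M/2$ blocks whose columns are

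$$\mathbf h_1=(1,0)^T,\qquad\mathbf h_2=(g,\ \ell/\sqrt s)^T,\qquad\mathbf h_3=(0,1)^T.$$

The criteria and the loss are sums over blocks. Fix $\eta\in(0,1/8]$ such that

$$8+4\lambda+\log(4\eta^2)<-\log32 .$$

Write the data of a block as $(a\sqrt s,\ b\ell)$, and call the block *bad* if $a\in[\eta,2\eta]$ and $b\in[1,2]$. Given that its true support is $\{1,2\}$, the pair $(a,b)$ is centered Gaussian, with covariance tending to $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ as $s\to\infty$. Blocks are therefore bad independently, with probability bounded below for large $s$. By Chernoff's bound, it suffices to show that each bad block loses at least $\frac14\log s$.

Consider a bad block. Dividing its two rows by $\sqrt s$ and $\ell$ turns $\Gamma$ into

$$\Gamma'=\begin{pmatrix}A+g^2t_2&gt_2\\gt_2&B+t_2\end{pmatrix},\qquad A=\frac1s+t_1,\qquad B=\frac{1+st_3}{\ell^2}.$$

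Let $F=2\mathcal M_\alpha-\log(s\ell^2)$ and $Q=(a,b)\,\Gamma'^{-1}(a,b)^T$. Then

$$F=Q+\log\big(AB+At_2+g^2Bt_2\big)+2\lambda\sum_kt_k^{\alpha/2}.$$

For large $s$ we have $g\ge3/4$. The Cauchy-Schwarz inequality in the directions $(1,0)$, $(0,1)$ and $(1,-g)$ gives

$$Q\ge\max\Big\{\frac{\eta^2}{A+g^2t_2},\ \frac1{B+t_2},\ \frac1{4(A+g^2B)}\Big\}.$$

Using $x/v+\log v\ge\log x$ for $x,v>0$, we obtain five bounds.

- (a) If $t_1=1$, then $|\Gamma'|\ge B+t_2$, so $F\ge0$.
- (b) If $t_2=1$, then $|\Gamma'|\ge A+g^2B$, so $F\ge-\log4$.
- (c) If $t_3=1$, then $|\Gamma'|\ge B(A+g^2t_2)$, so $F\ge\log(\eta^2s/\ell^2)$.
- (d) If $t_3=0$ and $A\ge B$, then $Q\ge\frac1{2(B+t_2)}+\frac1{16A}$ and $|\Gamma'|\ge A(B+t_2)$, so $F\ge-\log32$.
- (e) If $t_3=0$, and either $A<B$ or $t_2=0$, then $Q\ge\ell^2/8$ and $|\Gamma'|\ge1/(s\ell^2)$, so $F\ge\ell^2/8-\ell-2\log\ell$.

At $\mathbf t=(\eta^2,0,\ell^2/s)$, we have $F\le8+\log(4\eta^2)+4\lambda<-\log32$ for large $s$. By (a)–(e), every minimizer therefore has $t_1<1$, $t_2<1$ and $0<t_3<1$.

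The three columns are linearly dependent, while the three matrices $\mathbf h_k\mathbf h_k^T$ are linearly independent. Lemma 3.2 thus forces $t_1=0$ or $t_2=0$. Every rounding then falls under (c) or (e), and has $F\ge\log s-2\log\log s-O(1)$.

The support $\{1,2\}$ has $F=O(1)$. The block therefore loses at least $\frac12\log s-\log\log s-O(1)$, which exceeds $\frac14\log s$ for large $s$. ∎

## Appendix B. The scalar case

We prove Lemma 2.1. For $t>0$,

$$f_y'(t)=\frac{s\,\big(P(t)-y^2\big)}{2(1+st)^2},\qquad P(t)=1+st+\frac{\alpha\lambda}s\,t^{\alpha/2-1}(1+st)^2.\tag{B.1}$$

The function $P$ is a nonconstant sum of powers of $t$ with positive coefficients, so it is strictly convex in $\log t$. Hence $\{P\le y^2\}$ is an interval, and $P=y^2$ at no more than two points. Thus $f_y$ is strictly increasing, then strictly decreasing, then strictly increasing, where some of these pieces may be empty. This proves the first statement.

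Since $f_{y_*}(0)=f_{y_*}(1)$, this shape shows that $f_{y_*}$ goes below its endpoint value if and only if $f_{y_*}'(1)>0$. That condition reads $P(1)>y_*^2$, or equivalently $s+\alpha\lambda(1+s)>2\kappa$. The two special cases follow from $2\kappa=2\lambda+\log(1+s)$.

Finally, put $u=y_*^2=\log s+2\lambda+o(1)$. The first two terms of $f_{y_*}$ sum to at least $\frac12(1+\log u)$, with equality at $t=(u-1)/s$. At that point, the penalty $\lambda t^{\alpha/2}$ tends to zero. Therefore

$$\Delta=\frac u2-\min f_{y_*}=\frac12\,(u-1-\log u)+o(1),$$

which is the third statement. ∎

## References

Askari, A., d'Aspremont, A., El Ghaoui, L., 2022. Approximation bounds for sparse programs. SIAM Journal on Mathematics of Data Science 4, 514–530.

Barbault, P., Kowalski, M., Soussen, C. (BKS). Bernoulli and Gauss take a look at the MAP. Preprint.

Champagnat, F., Goussard, Y., Idier, J., 1996. Unsupervised deconvolution of sparse spike trains using stochastic approximation. IEEE Transactions on Signal Processing 44, 2988–2998.

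Faul, A.C., Tipping, M.E., 2001. Analysis of sparse Bayesian learning. Advances in Neural Information Processing Systems 14.

Natarajan, B.K., 1995. Sparse approximate solutions to linear systems. SIAM Journal on Computing 24, 227–234.

Nikolov, A., Singh, M., Tantipongpipat, U., 2019. Proportional volume sampling and approximation algorithms for A-optimal design, in: Proc. ACM-SIAM Symposium on Discrete Algorithms, pp. 1369–1386.

Petrank, E., 1994. The hardness of approximation: gap location. Computational Complexity 4, 133–157.

Pilanci, M., Wainwright, M.J., El Ghaoui, L., 2015. Sparse learning via Boolean relaxations. Mathematical Programming 151, 63–87.

Raghavan, P., Thompson, C.D., 1987. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. Combinatorica 7, 365–374.

Soubies, E., Blanc-Féraud, L., Aubert, G., 2015. A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem. SIAM Journal on Imaging Sciences 8, 1607–1639.

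Tipping, M.E., 2001. Sparse Bayesian learning and the relevance vector machine. Journal of Machine Learning Research 1, 211–244.

Wipf, D.P., Rao, B.D., 2004. Sparse Bayesian learning for basis selection. IEEE Transactions on Signal Processing 52, 2153–2164.

Xie, W., Deng, X., 2020. Scalable algorithms for the sparse ridge regression. SIAM Journal on Optimization 30, 3359–3386.

Yi, S., Li, Y., 2026. Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738.
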